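\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newcommand{\fl}{\operatorname{fl}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Ft}{\mathbb{F}_t}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Worst-Case Precision Threshold and Rank Loss of DEIM Index Selection for Tall Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The DEIM algorithm selects the indices of a CUR approximation by applying partial pivoting to an $m\times k$ matrix with orthonormal columns. A recent analysis gives a precision that guarantees a nonsingular selection, and suggests that far less is usually enough. In this work, we determine the worst-case requirement to within seven bits for $k\ge4$ and $m\ge27k$. We consider binary arithmetic with $t\ge3$ significand bits, an unbounded exponent range, and the standard rules for rounding and for pivot ties. If $t\ge k+\frac12\log_2m+7$, the selected submatrix is always nonsingular, whatever the growth factor. If $t\le k+\frac12\log_2m-7$, it can be singular, even though no computed entry exceeds one in modulus and exact DEIM finds an optimal index set. Further below the threshold, almost all indices can be redundant: for $m\ge104k$, the $k$ selected rows can have rank at most $\max\{4,\,t-\frac12\log_2m+\log_2k+8\}$.
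\end{abstract}

\section{Introduction}
\label{sec:intro}

A CUR decomposition approximates a matrix $A\in\mathbb{R}^{m\times n}$ by a product $CUR$, in which $C$ and $R$ hold $k$ columns and $k$ rows of $A$. The Discrete Empirical Interpolation Method (DEIM) \cite{cs,se} chooses the rows by running Gaussian elimination with partial pivoting (GEPP) on the matrix $V\in\mathbb{R}^{m\times k}$ of leading left singular vectors. In exact arithmetic, the selected $k\times k$ submatrix of $V$ is always nonsingular, and the norm of its inverse governs the approximation error.

The output of DEIM is only a list of integers, which makes it a natural candidate for low precision. Thanasis and Carson \cite[Lemma 4.1]{tc} show that, with unit roundoff $u<1/k$, the selected submatrix remains nonsingular if
\begin{equation}
\Big(1+2^k\sqrt{mk/3}\Big)\frac{ku}{1-ku}\,\rho_k\norm{V}<\sigma_{\min}(V),
\label{eq:tc}
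\end{equation}
where $\rho_k=\norm{\,|\widehat L||\widehat T|\,}/\norm{V}$ is the growth factor of the computed LU factors $\widehat L,\widehat T$. Growth of order $2^k$ is possible for orthonormal columns \cite{bz}. As an a priori guarantee, \eqref{eq:tc} therefore asks for roughly $2k+\frac12\log_2m$ bits or more. On the other hand, the authors argue heuristically that $u<1/(k\rho_k)$ should do unless exact DEIM itself behaves badly, and their experiments succeed with three significand bits. This leaves two questions. Which factors in \eqref{eq:tc} are necessary? And how much can be lost when the precision is too low?

In this paper, we answer both questions in the worst case. We consider the GEPP implementation with $t\ge3$ significand bits, rounding to nearest even, no overflow or underflow, and pivot ties resolved in favor of the first row. For $V$ with orthonormal columns, we obtain the following results.
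\begin{itemize}
\item We prove that $t\ge k+\frac12\log_2m+7$ guarantees a nonsingular selection (Theorem \ref{thm:upper}). Thus the growth factor and a factor $k^{3/2}$ can be removed from \eqref{eq:tc}.
\item We show that nothing more can be removed, apart from a constant. For $k\ge4$, $m\ge27k$, and $t\le k+\frac12\log_2m-7$, we construct a matrix on which the selection is singular (Theorem \ref{thm:singular}). All computed entries stay bounded by one, and exact DEIM is optimal on this matrix.
\item We show that the failure is not confined to a few indices. For $m\ge104k$ and $\tau=t-\frac12\log_2m$, the smallest possible rank of the selected rows lies between $\min\{k,\lfloor\tau\rfloor-7\}$ and $\max\{4,\lceil\tau+\log_2k\rceil+7\}$ (Theorem \ref{thm:rank}). In the worst case, each useful index costs about one bit.
\end{itemize}
To our knowledge, \eqref{eq:tc} is the best previous guarantee, and no matching lower bound was known.

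Section \ref{sec:background} reviews related work and fixes the arithmetic model. We prove the sufficient condition in Section \ref{sec:upper} and construct the examples in Section \ref{sec:lower}. Section \ref{sec:cur} applies the results to the CUR error and to standard formats, and Section \ref{sec:conclusion} concludes.

\section{Background and Preliminaries}
\label{sec:background}

\subsection{DEIM Index Selection}

DEIM was proposed for model reduction by Chaturantabut and Sorensen \cite{cs} and applied to CUR decompositions by Sorensen and Embree \cite{se}. For an index vector $p$, let $P=I(:,p)$, and define the amplification factor $\eta_p=\norm{(P^TV)^{-1}}$. If $V$ holds the $k$ leading left singular vectors of $A$ and $P^TV$ is nonsingular, then \cite[Lemma 4.1]{se} gives
\begin{equation}
\norm{A-V(P^TV)^{-1}P^TA}\le\eta_p\,\sigma_{k+1}(A).
\label{eq:se}
\end{equation}
Sorensen and Embree prove that exact DEIM has $\eta_p<2^k\sqrt{mk/3}$, and give an example in which $\eta_p$ grows exponentially. Drma\v{c} and Gugercin \cite{dg} obtain a bound of order $2^k\sqrt m$ for a variant based on pivoted QR. A large $\eta_p$ does not by itself give a lower bound on the precision, since rounding errors may also steer the pivoting toward better rows.

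\subsection{Partial Pivoting}

Wilkinson \cite{w} observed that multipliers equal to $-1$ can double a column at every step of GEPP. Higham and Higham \cite{hh} show that maximal growth forces this pattern, up to signs. Exponential growth persists for orthogonal matrices, as shown by Barlow and Zha \cite{bz} and Peca-Medlin \cite{pm}, and for sparse matrices, as shown by Shah and Urschel \cite{su}. Edelman and Urschel \cite{eu} compare worst-case growth in exact and floating point arithmetic, and note that near ties can lead the two to different pivots. Our examples use both the doubling mechanism and near ties. For square Gaussian matrices, in contrast, Huang and Tikhomirov \cite{ht} show that logarithmically many bits suffice with high probability.

\subsection{Notation and Arithmetic Model}

We write $\norm{\cdot}$ for the 2-norm, $\one$ for a column of ones, and $v_i$ for the $i$th row of $V$. Throughout, $t\ge3$ and $u=2^{-t}$. The set $\Ft$ consists of $0$ and the numbers $\pm s2^e$ with integers $e$ and $2^{t-1}\le s<2^t$. The map $\fl$ rounds to the nearest element of $\Ft$, and chooses the one with even $s$ at a midpoint between two elements. It has relative error at most $u$, is monotone and odd, and commutes with scaling by powers of two; see \cite{h}. It is constant near any nonzero number that is not a midpoint.

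As in \cite{tc}, we take DEIM to be implemented by GEPP; see Algorithm \ref{alg:deim}. We write $\Phat=I(:,\hat p)$ and $\widehat\eta_p=\norm{(\Phat^TV)^{-1}}$. Exact DEIM is the same algorithm without any rounding. Note that the first $r$ indices depend only on the first $r$ columns of $V$.

\begin{algorithm}[ht]
\caption{DEIM in $t$-bit arithmetic}\label{alg:deim}
\begin{algorithmic}[1]
\State $x_i^{(1)}=\fl(v_i)$ for $i=1,\dots,m$; all rows are active
\For{$j=1,\dots,k$}
\State let $\hat p_j$ be the least active $i$ that maximizes $|x^{(j)}_{ij}|$, and deactivate this row
\For{each active row $i$}
\State $l_{ij}=\fl\big(x^{(j)}_{ij}/x^{(j)}_{\hat p_jj}\big)$, or $l_{ij}=0$ if the pivot is zero
\State $x^{(j+1)}_{ic}=\fl\big(x^{(j)}_{ic}-\fl(l_{ij}\,x^{(j)}_{\hat p_jc})\big)$ for $c>j$, and $x^{(j+1)}_{ic}=0$ for $c\le j$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{A Bound without the Growth Factor}
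\label{sec:upper}

We will show that every unselected row is close to a linear combination of the selected rows. A rounding error made at step $j$ has size at most about $2^ju$, and the remaining steps magnify it by at most $2^{k-j}$. Summing over the steps gives $O(k2^ku)$. To remove the factor $k$, we show that the two kinds of doubling cannot both be sustained over the same steps.

Fix an unselected row. Relabel the rows so that $\hat p_j=j$ and the fixed row has index $k+1$, and ignore all other rows. We have $|l_{ij}|\le1$ and
\begin{equation}
x_i^{(j+1)}=x_i^{(j)}-l_{ij}x_j^{(j)}+f_i^{(j)},\qquad j<i\le k+1,
\label{eq:step}
\end{equation}
where $|f_i^{(j)}|\le u|x_i^{(j)}|+(2u+u^2)|x_j^{(j)}|$ entrywise. Let
\[
M_j=\max_{j\le i\le k+1}\norm{x_i^{(j)}},\qquad \epsilon=3u+u^2,\qquad\beta=2+\epsilon.
\]
Then $\norm{f_i^{(j)}}\le\epsilon M_j$ and $M_{j+1}\le\beta M_j$. Starting from $w_{k+1}=1$, define
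\[
w_j=-\sum_{i=j+1}^{k+1}w_il_{ij}\quad(j\le k),\qquad s_j=\sum_{i=j}^{k+1}|w_i|,\qquad g_j=\sum_{i=j}^{k+1}w_ix_i^{(j)}.
\]
Since $|w_j|\le s_{j+1}$, we have $s_j\le2s_{j+1}$ and $s_j\le2^{k+1-j}$. By \eqref{eq:step}, $g_{j+1}=g_j+\sum_{i>j}w_if_i^{(j)}$. Since $g_{k+1}=0$, it follows that for every $j$,
\begin{equation}
\norm{g_j}\le\epsilon S,\qquad\text{where}\quad S=\sum_{i=1}^ks_{i+1}M_i.
\label{eq:g}
\end{equation}
The next lemma is in the spirit of the characterization in \cite{hh}. Near-maximal doubling of both $s_j$ and $M_j$ aligns the two leading terms of $g_j$, which then cannot cancel.

\begin{lemma}
\label{lem:cases}
For each $1\le j\le k-1$, at least one of the following holds:
\[
\text{(a)}\ \ s_j\le3s_{j+2},\qquad
\text{(b)}\ \ M_{j+2}\le\big(\beta^2-\tfrac12\big)M_j,\qquad
\text{(c)}\ \ s_{j+1}M_j\le12\norm{g_j}.
\]
\end{lemma}

\begin{proof}
Suppose that (a) and (c) fail. By changing the signs of rows, together with the corresponding multipliers and weights, we may assume $w_j,w_{j+1}\ge0$. Write $s=s_{j+2}$, $l=l_{j+1,j}$, $y=x_j^{(j)}$, and $z=x_{j+1}^{(j)}$.

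As (a) fails, $w_j+w_{j+1}>2s$. Since $w_{j+1}\le s$, this gives $w_j>s$. The definition of $w_j$ gives $w_j\le s-lw_{j+1}$, so $l<0$ and $w_j\le s+w_{j+1}$. Hence $2w_{j+1}>s$, and
\[
3(s-w_{j+1})<2s-w_{j+1}<w_j.
\]
As (c) fails and $s_{j+1}\le2s<2w_j$, we also have $\norm{g_j}<w_jM_j/6$. Now $\norm{w_jy+w_{j+1}z}\le\norm{g_j}+sM_j$. Adding $(w_j-w_{j+1})z$, we obtain
\[
w_j\norm{y+z}\le\norm{g_j}+(w_j+s-w_{j+1})M_j\le\big(\tfrac16+\tfrac43\big)w_jM_j=\tfrac32w_jM_j.
\]
The vector $z-ly$ is a convex combination of $z$ and $y+z$, so $\norm{x_{j+1}^{(j+1)}}\le(\frac32+\epsilon)M_j$. By \eqref{eq:step},
\[
M_{j+2}\le(1+\epsilon)M_{j+1}+\norm{x_{j+1}^{(j+1)}}\le\big((1+\epsilon)\beta+\tfrac32+\epsilon\big)M_j=\big(\beta^2-\tfrac12\big)M_j.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:row}
Let $\nu$ be the largest row norm of $V$. If $2^{k+6}u\le1$, then
\[
\Big\|\sum_{i=1}^{k+1}w_iv_i\Big\|\le2^{k+6}u\nu.
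\]
\end{lemma}

\begin{proof}
The sequence $\alpha_j=s_j/2^{k+1-j}$ is nondecreasing and at most $1$, and the sequence $\mu_j=M_j/\beta^{j-1}$ is nonincreasing and at most $M_1$. The $j$th term of $S$ is at most $\beta^{k-1}\alpha_{j+1}\mu_j$. We split the terms according to Lemma \ref{lem:cases}.

In case (a), $\alpha_j\le\frac34\alpha_{j+2}$, so $\alpha_{j+1}\le4(\alpha_{j+2}-\alpha_j)$. By telescoping, these $\alpha_{j+1}$ sum to at most $8$. In case (b), $\mu_j\le2\beta^2(\mu_j-\mu_{j+2})$, and these $\mu_j$ sum to at most $4\beta^2M_1$. In case (c), the term is at most $12\epsilon S$ by \eqref{eq:g}. Including the term $j=k$, we have
\[
S\le\beta^{k-1}(9+4\beta^2)M_1+12k\epsilon S.
\]
The assumption gives $ku\le2^{-7}$, so $\epsilon\le3.01u$ and $k\epsilon\le0.024$. Thus $\beta^{k-1}(9+4\beta^2)\le13\cdot2^k$, and $S\le19\cdot2^kM_1$. Finally, $M_1\le(1+u)\nu$ and $\norm{x_i^{(1)}-v_i}\le u\nu$, so
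\[
\Big\|\sum_{i=1}^{k+1}w_iv_i\Big\|\le\norm{g_1}+s_1u\nu\le\big(3.01\cdot19(1+u)+1\big)2^ku\nu\le2^{k+6}u\nu.\qedhere
\]
\end{proof}

We can now bound the amplification factor. Orthonormality is not required, so the bound also applies to inexact singular vectors.

\begin{theorem}
\label{thm:upper}
Let $V\in\mathbb{R}^{m\times k}$, $m\ge k$, have largest row norm $\nu$. If $2^{k+6}u\le1$ and $2^{k+6}u\nu\sqrt m<\sigma_{\min}(V)$, then $\Phat^TV$ is nonsingular and
\[
\widehat\eta_p\le\frac{2^k\sqrt{m/3}}{\sigma_{\min}(V)-2^{k+6}u\nu\sqrt m}.
\]
In particular, if $V^TV=I$ and $t\ge k+\frac12\log_2m+7$, then $\widehat\eta_p\le2^{k+1}\sqrt{m/3}$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:row} to each unselected row, and recall that $|w_j|\le2^{k-j}$ for $j\le k$. The unselected rows then form a matrix $X\Phat^TV+E$, where
\[
\norm{X}^2\le(m-k)(4^k-1)/3,\qquad\norm{E}\le2^{k+6}u\nu\sqrt m.
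\]
For every unit vector $y$,
\[
\sigma_{\min}(V)\le\norm{Vy}\le(1+\norm{X}^2)^{1/2}\norm{\Phat^TVy}+\norm{E},
\]
and $1+\norm{X}^2\le4^km/3$. This proves the bound. If $V^TV=I$, then $\nu\le1=\sigma_{\min}(V)$, and the condition on $t$ makes the denominator at least $\frac12$.
\end{proof}

\section{DEIM below the Threshold}
\label{sec:lower}

We now construct matrices with exactly orthonormal columns on which Algorithm \ref{alg:deim} fails. Both constructions contain a block that is eliminated without any rounding error.

\subsection{A Doubling Block}

Fix $h\ge2$. Let $e_1,\dots,e_h$ be the unit row vectors of length $h$, and let $e_i=0$ for $i>h$. Define
\[
b_1=e_1-e_2,\qquad b_i=-e_1+2e_i-e_{i+1}\quad(i\ge2).
\]
These rows are a sparse way of producing Wilkinson's multipliers; compare the sparse examples in \cite{su}. For a row $x$ and $1\le j\le h$, let $\pi_j(x)=x_1+\dots+x_j$. Then $\pi_j(b_i)$ equals $-1$ for $j<i$, $1$ for $j=i$, and $0$ for $j>i$.

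We call a row \emph{admissible} if it is $0$, $\pm b_i$, or $\frac12(e_i+e_j)$ with $i<j\le h$. In particular, $e_1=-b_{h+1}$ is admissible. The nonzero entries of an admissible row are signed powers of two, and its partial sums lie in $\{0,\frac12,\pm1\}$.

\begin{lemma}
\label{lem:block}
Suppose that at some stage of Algorithm \ref{alg:deim}, the next $h$ columns of the active rows form a matrix $K\operatorname{diag}(d_1,\dots,d_h)$ with $0<d_j\in\Ft$. Suppose that the rows of $K$ are admissible and begin with $b_1,\dots,b_h$. Then the next $h$ steps select these rows in order. In the $j$th of these steps, an active row $x$ of $K$ has multiplier $\pi_j(x)$.
\end{lemma}

\begin{proof}
We show by induction that before step $j$, an active row $x$ holds $\pi_j(x)d_j$ in column $j$ and its original entries in columns $j+1,\dots,h$. Given this, $b_j$ is the first maximizer and the multipliers are as stated. For $j<h$, the only other nonzero entry of the pivot row within the block is $-d_{j+1}$, in column $j+1$. The update gives $x_{j+1}d_{j+1}+\pi_j(x)d_{j+1}=\pi_{j+1}(x)d_{j+1}$. Both the product and the sum lie in $\Ft$, so they are computed exactly.
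\end{proof}

It remains to make the columns orthogonal. For $N\ge h$, the nonzero entries above the diagonal of $\sum_{i\le N}b_i^Tb_i$ are
\begin{equation}
-3\ \text{at }(1,2),\qquad-1\ \text{at }(1,j),\ 3\le j\le h,\qquad-2\ \text{at }(j,j+1),\ 2\le j<h.
\label{eq:gram}
\end{equation}
Their sum is $-3(h-1)$. If the Gram matrix $G$ of a matrix has nonpositive integers off the diagonal, we \emph{complete} the matrix by appending $4|G_{ij}|$ copies of $\frac12(e_i+e_j)$ for each $i<j$. The result has orthogonal columns.

\subsection{A Singular Selection}

In the first example, two columns agree on a few leading rows, the \emph{head}. They differ only in a long \emph{tail} of entries of size about $m^{-1/2}$, so a nonsingular selection must include a tail row. The first step creates an error of order $u$ in the head, and the doubling block makes this error larger than the tail.

\begin{theorem}
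\label{thm:singular}
Let $k\ge4$, $m\ge27k$, and $3\le t\le k+\frac12\log_2m-7$. There is a matrix $V\in\mathbb{R}^{m\times k}$ with $V^TV=I$ such that:
\begin{enumerate}
\item[(i)] both $\Phat^TV$ and $\Phat^T\fl(V)$ are singular;
\item[(ii)] $|x^{(j)}_{ic}|\le1$ throughout Algorithm \ref{alg:deim}, and $\rho_k=O(k^{3/2})$ with an absolute constant;
\item[(iii)] exact DEIM on $V$ gives $\eta_p\le\sqrt m$, and no choice of $k$ rows gives a smaller $\eta_p$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} Let $h=\min\{k-2,t+2\}$, and let $\delta>0$ be small. Let $K$ be the completion of the matrix with rows
\[
b_1,\ \dots,\ b_{h+1},\ -b_1,\ (1+\delta)e_1.
\]
The row $-b_1$ changes the $(1,2)$ entry in \eqref{eq:gram} to $-4$. The completion thus adds $12h-8$ rows, and $K$ has $13h-5$ rows. The squared norm of its first column is $2h+4+(1+\delta)^2\le2h+6$, and that of each other column is at most $12$. Let $D$ be the positive diagonal matrix for which $KD$ has unit columns.

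The number $(2h+5)^{-1/2}$ is not a dyadic rational, so it is not a midpoint. For small $\delta$, the numbers $D_{11}$ and $(1+\delta)D_{11}$ therefore round to the same value. Hence $\fl(KD)=K_0\fl(D)$, where $K_0$ is $K$ with $\delta=0$. The rows of $K_0$ are admissible.

Define $a_1,a_2\in\Ft$ and $a_3>0$ by
\[
a_1=\frac{1-2u}{2},\qquad a_2=\frac{1-u}{4},\qquad a_1^2+2a_2^2+2a_3^2=\frac12.
\]
Since $u\le\frac18$, we have $a_2<a_1$ and $3a_1^2+2a_2^2>\frac12$, so also $a_3<a_1$. Let $y$ be the column with entries $a_2$ in the rows $b_1$ and $-b_1$ of $K$ and zeros elsewhere. Then $K^Ty=0$. Let $N=m-k-12h+4$, which is at least $m-13k\ge\max\{14k,m/2\}$, and let $z=\one/\sqrt{2N}\in\mathbb{R}^N$. Set
\[
V=\begin{bmatrix}a_1&0&a_1\\ y&KD&y\\ a_3&0&a_3\\ a_3&0&a_3\\ z&0&-z\end{bmatrix}\oplus I_{k-h-2}.
\]
This matrix is $m\times k$ and has orthonormal columns. The tail consists of the $N$ rows containing $z$, and the head of the rows above them. The identity summand does not interact with the other rows and supplies the last $k-h-2$ pivots.

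\emph{Proof of (i).} The first pivot is $a_1$. We have $a_2/a_1=\frac12\big(1+u/(1-2u)\big)$ with $u<u/(1-2u)<2u$, so the multiplier of the rows $\pm b_1$ is $\frac12(1+2u)$. Its product with $a_1$ is $\frac14(1-4u^2)$. This rounds to $\frac14$, because $4u^2\le u/2$ and the tie at $t=3$ goes to the even significand. The two rows are therefore left with $a_2-\frac14=-u/4$ in column $h+2$. The other rows of $K$ hold zero there. The tail entries of this column have modulus at most
\[
2(1+u)^4/\sqrt{2N}<4/\sqrt m.
\]

Lemma \ref{lem:block} describes the next $h$ steps, which leave the tail unchanged. By induction, after $j\ge1$ of these steps the rows $b_{j+1},\dots,b_{h+1}$ hold exactly $-2^{j-1}u/4$ in column $h+2$. At step $h+2$, the row $b_{h+1}$ thus has an entry of modulus
\[
2^{h-3-t}\ge4/\sqrt m.
\]
For $h=k-2$ this inequality is the assumption on $t$, and for $h=t+2$ it follows from $m\ge64$. So no tail row is selected. Columns $1$ and $h+2$ of $\Phat^TV$ are then equal, and the same holds for $\Phat^T\fl(V)$.

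\emph{Proof of (ii).} By Lemma \ref{lem:block} and its proof, only column $h+2$ can grow. Rounding is monotone, so after $j$ steps of the block the entries of this column in the rows of $K$ have modulus at most $2^ju/4\le1$. In the rows containing $a_3$, they have modulus at most $3u$ after the first step.

For $j\le h+2$, the matrix $|\widehat L(:,j)||\widehat T(j,:)|$ has at most three nonzero columns. Its entries are $O(1)$ in the $O(k)$ head rows and $O(m^{-1/2})$ in the tail, so its norm is $O(\sqrt k)$. For larger $j$ its norm is $1$. Summing over $j$ gives $\rho_k=O(k^{3/2})$.

\emph{Proof of (iii).} In exact arithmetic, the first step selects row $1$ and annihilates the head of column $h+2$. The second step selects the row $(1+\delta)e_1$ of $K$ and changes no later column.

We claim that the pivot in column $j$ of $K$ is $b_j$ for $j=2,\dots,h$. The scaling $D$ does not affect this. The row $b_j$ vanishes in columns $2,\dots,j-1$, so it reaches its step as $2e_j-e_{j+1}$, while the rows $b_i$ with $i>j$ vanish in column $j$. Every other active row starts with 1-norm at most $1$ in columns $2,\dots,h$, and elimination with $2e_j-e_{j+1}$ does not increase this norm. This proves the claim. Step $h+2$ then selects a tail row.

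Replace columns $1$ and $h+2$ by their sum and difference, each divided by $\sqrt2$. The selected submatrix becomes the direct sum of $\sqrt2a_1$, $K_1D$, $N^{-1/2}$, and an identity, where
\[
K_1=\begin{bmatrix}1+\delta&0\\-\one&J\end{bmatrix}
\]
and $J$ is bidiagonal with diagonal $2$ and superdiagonal $-1$. Since $\norm{J^{-1}}\le1$, the first column of $(K_1D)^{-1}$ has squared norm at most $2h+6+12(h-1)$. Its other columns form a matrix of squared norm at most $12$. Hence $\norm{(K_1D)^{-1}}^2\le14h+6\le N$, and $\eta_p=\sqrt N$.

Finally, the tail rows are identical, so every nonsingular selection contains exactly one of them. Its difference column then has norm $N^{-1/2}$, which forces $\eta_p\ge\sqrt N$.
\end{proof}

\begin{remark}
The guideline in \cite[Remark 4.2]{tc} asks for $k\rho_ku<1$, and for more precision when $k\rho_ku$ times the amplification factor of exact DEIM is large. For $t=\lfloor k+\frac12\log_2m-7\rfloor$, our example has $k\rho_ku\,\eta_p=O(k^{5/2}2^{-k})$. The guideline therefore cannot be made into a guarantee by inserting a polynomial factor in $k$, even if $\rho_k$ and $\eta_p$ are known in advance.
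\end{remark}

\begin{remark}
Storing $V$ in $t$ bits is enough to cause failure. In the construction, take $a_1=\frac12$ and the midpoint $a_2=(1+u)/4$, with $a_3$ given by the same equation. Let $\lambda_\pm=\sqrt{1\pm\vartheta}$ for a small $\vartheta>0$. Multiply the head and tail of column $1$ by $\lambda_-$ and $\lambda_+$, and those of column $h+2$ by $\lambda_+$ and $\lambda_-$. The columns remain orthonormal. The two copies of $a_2$ now round in opposite directions, so the first step leaves $u/2$ in the rows $\pm b_1$. The proof of (i) then shows that no tail row is selected if $\fl(V)$ is eliminated in any precision $t'\ge t$, or exactly. The two columns are proportional on the selected rows, so $\Phat^TV$ is singular.
\end{remark}

\subsection{Loss of Almost All of the Rank}

The first example loses one dimension. In the second, the first $k$ rows of $V$ have low rank, but rounding gives them a triangular pattern in the last bit. Rounding to even keeps this pattern in the last bit while the entries double. When their common part is eliminated, the magnified pattern supplies all remaining pivots.

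We need an elementary fact about division by the predecessor of $1$.

\begin{lemma}
\label{lem:succ}
For every $x\in\Ft$, we have $\fl\big((1-u)\fl(x/(1-u))\big)=x$.
\end{lemma}

\begin{proof}
By symmetry and scaling, assume $1\le x\le2-2u$. Then $x/(1-u)$ lies in $(x+u,x+2u]$ and rounds to $x+2u$. The product $(1-u)(x+2u)$ lies in $[x,x+u)$ and rounds to $x$.
\end{proof}

\begin{theorem}
\label{thm:rank}
Let $t\ge3$, $m\ge104k$, and $\tau=t-\frac12\log_2m$, and define
\[
r_-=\min\{k,\lfloor\tau\rfloor-7\},\qquad r_+=\max\{4,\lceil\tau+\log_2k\rceil+7\}.
\]
Then $\rank(\Phat^TV)\ge r_-$ for every $V\in\mathbb{R}^{m\times k}$ with $V^TV=I$, and $\rank(\Phat^TV)\le r_+$ for some such $V$.
\end{theorem}

\begin{proof}
If $r_-\ge1$, the first claim follows from Theorem \ref{thm:upper} applied to the first $r_-$ columns. For the second claim, we may assume $r_+<k$.

\emph{Construction.} Let $h=r_+-2$, and let $\alpha$ be the power of two with $1/(4k)<\alpha\le1/(2k)$. Since $2^{h-t}\ge32k/\sqrt m$, we have
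\[
\omega:=2^hu\alpha>8/\sqrt m.
\]
Let $\mu=(1-u/2)\alpha$, the midpoint between the neighbors $(1-u)\alpha$ and $\alpha$ in $\Ft$. For small $\delta>0$, define a matrix $Y$ with rows $i=1,\dots,k$ and columns $c=h+1,\dots,k$ by
\[
Y_{i,h+1}=\mu-\delta,\qquad Y_{ic}=\mu+\delta\big(i-c+\tfrac12\big)\quad(c\ge h+2).
\]
Its columns lie in the span of $\one$ and $(1,\dots,k)^T$, so $\rank Y\le2$.

Let $B$ have rows $b_1,\dots,b_k$. Stack $B$ on three copies of $-B$ and complete the result. By \eqref{eq:gram}, this appends a matrix $F$ with $48(h-1)$ rows. Let the positive diagonal matrix $D$ normalize the completed columns. Let $N=m-4k-48(h-1)\ge m/2$. Let $H\in\mathbb{R}^{N\times(k-h)}$ have orthonormal columns with entries of modulus at most $\sqrt{2/N}$, for instance columns of the discrete cosine transform. Set
\[
V=\begin{bmatrix}BD&Y\\-BD&Y/3\\-BD&Y/3\\-BD&Y/3\\FD&0\\0&Z\end{bmatrix},\qquad Z=H\big(I-\tfrac43Y^TY\big)^{1/2}.
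\]
At $\delta=0$, the matrix $\frac43Y^TY$ is a multiple of $\one\one^T$ with norm at most $\frac13$. The square root is then $I-\theta\one\one^T/(k-h)$ with $0<\theta<\frac14$, and its columns have 1-norm less than $\frac54$. For small $\delta$, the matrix $Z$ is therefore well defined, with entries of modulus at most $5/(2\sqrt m)$. Block multiplication gives $V^TV=I$.

We call the first $k$ rows \emph{leading}, the last $N$ rows the \emph{tail}, and the others \emph{middle} rows. The number $\mu/3$ is $(2^{t+1}-1)/3$ times a power of two. It is either in $\Ft$ or not a dyadic rational, so it is not a midpoint. For small $\delta$, all entries of $Y/3$ thus round to the same value.

\emph{The first $h$ steps.} By Lemma \ref{lem:block}, rows $1,\dots,h$ are selected. The tail is unchanged, and its rounded entries have modulus less than $3/\sqrt m$. We claim that after $j$ steps, $0\le j\le h$, the columns $c>h$ have the following form.
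\begin{itemize}
\item An active leading row $i$ holds $2^j\alpha$ if $i\ge c\ge h+2$, and $2^j(1-u)\alpha$ otherwise.
\item Each middle row is constant in $c$, with modulus at most $2^j(1-u)\alpha$.
\end{itemize}
For $j=0$ this follows from the choice of $Y$. In step $j+1\le h$, the pivot row holds $2^j(1-u)\alpha$ in all these columns, and the active leading rows have multiplier $-1$. Their smaller entries double exactly. Their larger entries become
\[
\fl\big(2^j\alpha+2^j(1-u)\alpha\big)=\fl(2^{j+1}\mu)=2^{j+1}\alpha,
\]
by rounding to even. A middle row undergoes the same operation in each column, and its bound follows from the monotonicity of rounding. This proves the claim.

\emph{The remaining steps.} Since $3/\sqrt m<\omega<2^h(1-u)\alpha$, step $h+1$ selects row $h+1$. This row holds $2^h(1-u)\alpha$ in every column $c>h$. By Lemma \ref{lem:succ}, the step replaces each entry $x_{ic}$ by $\fl(x_{ic}-x_{i,h+1})$. The middle rows become zero, and the tail entries have modulus less than $6(1+u)/\sqrt m<\omega$. For $c\ge h+2$, an active leading row $i$ now holds $\omega$ if $i\ge c$ and zero otherwise.

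In each step $j\ge h+2$, row $j$ is therefore the first maximizer. It vanishes to the right of column $j$, so the later columns do not change. Thus $\hat p=(1,\dots,k)$, and $\Phat^TV=[BD,\ Y]$ has rank at most $h+2=r_+$.
\end{proof}

\section{Application to CUR Approximation}
\label{sec:cur}

We now translate these results into bounds on the approximation error. To isolate the effect of index selection, we assume that the SVD and the core matrix $U$ are computed exactly.

\begin{theorem}
\label{thm:cur}
Let $k<n\le m$ and $\tau=t-\frac12\log_2m$. For $A\in\mathbb{R}^{m\times n}$, let $R$ and $C$ be selected by Algorithm \ref{alg:deim} from the $k$ leading left and right singular vectors.
\begin{enumerate}
\item[(i)] For every $A$ and every integer $1\le r\le\min\{k,\tau-7\}$, the core $U=C^\dagger AR^\dagger$ gives
\[
\norm{A-CUR}\le2^{r+2}\sqrt{m/3}\;\sigma_{r+1}(A).
\]
\item[(ii)] Let $r=k-1$ under the assumptions of Theorem \ref{thm:singular}, or let $r=r_+<k$ under those of Theorem \ref{thm:rank}. For any $\sigma_1>\dots>\sigma_k>0$, there is a matrix $A$ of rank $k$ with these singular values such that
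\[
\norm{A-CUR}\ge\sigma_{r+1}\qquad\text{for every }U\in\mathbb{R}^{k\times k},
\]
whereas exact DEIM-CUR reproduces $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Theorem \ref{thm:upper} and \eqref{eq:se} to the first $r$ singular vectors and indices. The rows of the approximation in \eqref{eq:se} lie in the row space of $R$, so $\norm{A-AR^\dagger R}\le2^{r+1}\sqrt{m/3}\,\sigma_{r+1}(A)$. The same bound holds for $\norm{A-CC^\dagger A}$, since $n\le m$. As in \cite{se}, the result follows from
\begin{equation}
A-CUR=(A-CC^\dagger A)+CC^\dagger(A-AR^\dagger R).
\label{eq:split}
\end{equation}

For (ii), take $A=V\operatorname{diag}(\sigma_1,\dots,\sigma_k)W^T$, with $V$ from the relevant theorem and any $W\in\mathbb{R}^{n\times k}$ with orthonormal columns. The leading singular vectors are unique up to signs, which do not affect the selection. Then $\rank R\le r$, and the Eckart--Young theorem gives the bound. Exact DEIM selects nonsingular submatrices \cite[Lemma 3.1]{se}, so its error is zero by \eqref{eq:se} and \eqref{eq:split}.
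\end{proof}

Table \ref{tab:formats} evaluates our bounds for the significand lengths used in \cite{tc}. We take $m=22{,}283$, the size of their cancer genetics example, in which $k$ ranges up to $50$. The entries come from the theorems and describe worst-case matrices of this size, not that data set.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Significand of & $t$ & Always nonsingular & Can be singular & Rank for $k=50$\\
 & & (Theorem \ref{thm:upper}) & (Theorem \ref{thm:singular}) & (Theorem \ref{thm:rank})\\
\midrule
fp64 & 53 & $k\le38$ & $53\le k\le825$ & at least $38$\\
fp32 & 24 & $k\le9$ & $24\le k\le825$ & can be $\le30$\\
fp16 & 11 & -- & $11\le k\le825$ & can be $\le17$\\
fp8 (q52) & 3 & -- & $4\le k\le825$ & can be $\le9$\\
\bottomrule
\end{tabular}
\caption{Worst-case behavior of $\Phat^TV$ for $m=22{,}283$, with an unbounded exponent range.\label{tab:formats}}
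\end{table}

\section{Conclusion}
\label{sec:conclusion}

We have shown that for $k\ge4$ and $m\ge27k$, the GEPP implementation of DEIM needs $k+\frac12\log_2m$ significand bits, to within seven, to guarantee a nonsingular selection from an orthonormal basis. The factor $2^k\sqrt m$ in the condition of Thanasis and Carson is necessary, and the other nonconstant factors are not. For $m\ge104k$ and a precision well below the threshold, the selected rows can have rank far smaller than $k$, and the CUR error is then at least the corresponding singular value.

These are worst-case statements, and they do not conflict with the good behavior observed in \cite{tc}. Our examples use rounding to nearest even and the first-row rule for pivot ties. Any other fixed priority among the rows is handled by permuting $V$, but we have not treated random tie-breaking or stochastic rounding. It also remains to find the threshold for nearly square $V$, and to close the gap of $\log_2k+O(1)$ in Theorem \ref{thm:rank}.

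\end{document}
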